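# A Short Proof of the Diffusion Limit for the Random Walk Metropolis Algorithm Out of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Walk Metropolis (RWM) algorithm samples a density on $\mathbb R^N$ by accepting or rejecting Gaussian increments. Kuntz, Ottobre and Stuart considered targets that approximate a change of measure from a Gaussian on a Hilbert space. They proved that the chain, started from a deterministic point and run for $O(N)$ steps, converges to an infinite dimensional diffusion whose coefficients are driven by a scalar ODE. We give a short, self-contained proof of this theorem. One Gaussian integration by parts yields the drift exactly. A coupling identifies the noise, up to a vanishing error, with a Brownian motion whose clock advances at each acceptance. The proof uses no central limit theorem and no tightness argument. It also removes two of the original restrictions on the initial datum.

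**MSC:** Primary 60J22; secondary 60J20, 60H10.

**Keywords:** Markov chain Monte Carlo, Random Walk Metropolis algorithm, diffusion limit, coupling.

## 1. Introduction

### 1.1. Setting and Main Result

The RWM algorithm adds a Gaussian increment to its current state and keeps the result with a probability determined by the ratio of the target densities. A diffusion limit describes the resulting chain in high dimension, and shows how many steps it needs to travel a distance of order one. This paper concerns the limit obtained in [KOS19], where the target is not a product and the chain does not start in equilibrium.

Let $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a Hilbert space with orthonormal basis $\{\phi_j\}_{j\ge1}$. Let $\mathcal C\phi_j=\lambda_j^2\phi_j$, with $\lambda_j>0$, be a trace class operator. Write $\mathcal P^N$ for the projection onto $X^N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$, and $x^N=\mathcal P^Nx$. Given a functional $\Psi$ on a subspace $\mathcal H^s\subseteq\mathcal H$, specified in Section 3, the target on $X^N$ is

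$$
\pi^N(dx)\propto\exp\Big(-\tfrac12\|\mathcal C^{-1/2}x\|^2-\Psi(x)\Big)\,dx .
$$

Fix $\ell>0$. From the state $x$ the algorithm proposes

$$
y=x+\delta\,\mathcal C^{1/2}\xi,\qquad \delta=\sqrt{2\ell^2/N},
$$

where $\xi$ is a standard Gaussian vector in $X^N$. Let $\{x_k\}$ be the resulting chain in $\mathcal H^s$, and set

$$
S_k^N=\frac1N\|\mathcal C^{-1/2}x_k^N\|^2,\qquad t_k=\frac kN .
$$

We denote by $x^{(N)}$ and $S^{(N)}$ the piecewise linear paths with values $x_k$ and $S_k^N$ at the times $t_k$.

The limit involves three functions. With $\Phi$ the standard normal distribution function and $a>0$, they are

$$
\begin{aligned}
D_\ell(a)&=2\ell^2e^{\ell^2(a-1)}\,\Phi\Big(\frac{\ell(1-2a)}{\sqrt{2a}}\Big),\\
\Gamma_\ell(a)&=D_\ell(a)+2\ell^2\,\Phi\Big(-\frac{\ell}{\sqrt{2a}}\Big),\\
A_\ell(a)&=\Gamma_\ell(a)-2aD_\ell(a).
\end{aligned}
$$

All three are set equal to $2\ell^2e^{-\ell^2}$ at $a=0$.

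**Main Result.** *Suppose that $x_0\in\mathcal H^s$ and that $S_0=\lim_N S_0^N$ exists and is finite. Then $S^{(N)}$ converges in probability in $C([0,T];\mathbb R)$ to the solution of*

$$
dS(t)=A_\ell(S(t))\,dt,\qquad S(0)=S_0, \tag{1.1}
$$

*and $x^{(N)}$ converges weakly in $C([0,T];\mathcal H^s)$ to the solution of*

$$
dx(t)=\big[-x(t)-\mathcal C\nabla\Psi(x(t))\big]D_\ell(S(t))\,dt+\sqrt{\Gamma_\ell(S(t))}\,dW(t),\qquad x(0)=x_0. \tag{1.2}
$$

*Here $W(t)=\sum_j\lambda_jw_j(t)\phi_j$, where the $w_j$ are independent standard Brownian motions.*

The hypotheses on $\mathcal C$ and $\Psi$ are listed in Assumptions 3.1. The precise statements are Theorems 5.1 and 5.2.

**Remark 1.1.** This result is due to Kuntz, Ottobre and Stuart [KOS19, Theorems 5.1 and 5.4]; we follow the numbering of their arXiv version. Our contribution is the proof, which also needs fewer hypotheses.

- Their Theorem 5.4 assumes $S_0>0$ and $\sum_j j^{2s}\lambda_j^2|\langle x_0,\phi_j\rangle/\lambda_j|^{2p}<\infty$ for all $p\ge0$. We need neither condition. In particular, the chain may start at the origin.
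- Their growth condition on $\nabla\Psi$ forces $\nabla\Psi(0)=0$. We only require $\nabla\Psi$ to be Lipschitz.

### 1.2. Relation to the Literature

Diffusion limits for RWM go back to Roberts, Gelman and Gilks [RGG97], who treated product targets in stationarity. Out of stationarity, Christensen, Roberts and Rosenthal [CRR05] found the ODE (1.1) for standard Gaussian targets, and Jourdain, Lelièvre and Miasojedow [JLM15] obtained a mean-field limit for general product targets. The Hilbert space targets considered here were analysed in stationarity by Mattingly, Pillai and Stuart [MPS12].

The proof in [KOS19], which is the only earlier one we know, extends the method of [MPS12]. It approximates the log acceptance ratio separately for each coordinate, and splits the error in the drift into five terms. These are controlled by Wasserstein estimates, exponential moments, and weighted moments of high order. The noise is then identified by a martingale central limit theorem in Hilbert space. We keep from those papers the Gaussian approximation of the log acceptance ratio and the use of additivity of the noise. The rest is replaced by two arguments.

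First, we integrate by parts *before* making any approximation. This gives the whole drift vector in closed form (Lemma 5.3). Afterwards the only moments of the chain that we need are $\mathbb E\|x_k\|_s^2$ and $\mathbb ES_k^N$. The identity used is Stein's, which Sherlock, Thiery and Golightly [STG21] applied to the drift of delayed-acceptance RWM. The formula in [MPS12, Lemma 2.4] is its special case for a one dimensional affine exponent.

Second, we use the fact that acceptance is essentially decided by the radial component of $\xi$, which contributes almost nothing to the noise in $\mathcal H^s$. Sampling that component separately makes the noise an explicit time change of a Brownian motion (Section 6). The device of replacing one Gaussian component comes from the "gradient common random numbers" coupling of Papp and Sherlock [PS22], who use it to couple two RWM chains. Here it couples one chain to the limiting diffusion.

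Comparing a chain with a diffusion through time changes is in the spirit of Kurtz [Kur78]. Our proof of the ODE limit follows the standard Doob–Gronwall scheme; see [DN08].

### 1.3. Outline of Paper

Sections 2 and 3 define the chain and give the assumptions. Section 4 treats the limiting equations. Section 5 states the theorems and establishes two one-step lemmas. The coupling is constructed in Section 6, and the theorems are proved in Sections 7 and 8.

## 2. The Algorithm

Three functions of a real variable will be used throughout:

$$
\alpha(q)=1\wedge e^q,\qquad g(q)=e^q\mathbf 1_{\{q<0\}},\qquad h(q)=-2q\,\alpha(q).
$$

Let $\xi_k$ be standard Gaussian in $X^N$, and let $U_k$ be uniform on $[0,1]$ and independent of $\xi_k$. We work with any filtration $(\mathcal F_k)$ such that $(\xi_k,U_k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$, and we write $\mathbb E_k=\mathbb E(\,\cdot\mid\mathcal F_k)$.

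Given $x_k$, put $u_k=\mathcal C^{-1/2}x_k^N$ and $y_k=x_k+\delta\mathcal C^{1/2}\xi_k$. The log acceptance ratio is

$$
Q_k=R_k+\Psi(x_k^N)-\Psi(y_k^N),\qquad\text{where}\quad R_k=\tfrac12\|u_k\|^2-\tfrac12\|u_k+\delta\xi_k\|^2 . \tag{2.1}
$$

The chain is then updated by

$$
x_{k+1}=x_k+\gamma_k\,\delta\,\mathcal C^{1/2}\xi_k,\qquad \gamma_k=\mathbf 1_{\{U_k\le\alpha(Q_k)\}} . \tag{2.2}
$$

The coordinates beyond the $N$-th never move, and we suppress the dependence of the chain on $N$. Since $S_k^N=\|u_k\|^2/N$, we have

$$
S_{k+1}^N-S_k^N=-\frac2N\,\gamma_kR_k . \tag{2.3}
$$

## 3. Preliminaries

### 3.1. Notation

For $r\in\mathbb R$, let $\mathcal H^r$ be the Hilbert space with norm $\|x\|_r^2=\sum_jj^{2r}\langle x,\phi_j\rangle^2$. We identify the dual of $\mathcal H^s$ with $\mathcal H^{-s}$.

It suffices to consider integer $T$. We fix one and put $n=NT$. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $N$ or on $k\le n$.

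We use three textbook facts.

**Gaussian integration by parts.** Let $\xi$ be a standard Gaussian vector in a Euclidean space. If $f$ is bounded and locally Lipschitz, and $\nabla f$ grows at most linearly, then

$$
\mathbb E[\xi f(\xi)]=\mathbb E[\nabla f(\xi)]. \tag{3.1}
$$

**Doob's inequality.** If $d_k$ is a square integrable, $\mathcal F_{k+1}$-measurable random element of a separable Hilbert space for each $k$, then

$$
\mathbb E\max_{k\le n}\Big\|\sum_{i<k}(d_i-\mathbb E_id_i)\Big\|^2\le4\sum_{i<n}\mathbb E\|d_i\|^2 . \tag{3.2}
$$

**Gronwall's inequality.** For nonnegative numbers $\epsilon_k$, $r$ and $L$,

$$
\epsilon_k\le r+\frac LN\sum_{i<k}\epsilon_i\ \ \text{for all }k\le n\quad\Longrightarrow\quad\max_{k\le n}\epsilon_k\le e^{LT}r . \tag{3.3}
$$

### 3.2. Assumptions

**Assumptions 3.1.** There is $s\ge0$ such that the following hold.

1. **Covariance.** $\tau:=\sum_jj^{2s}\lambda_j^2<\infty$.
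2. **Potential.** $\Psi:\mathcal H^s\to\mathbb R$ is differentiable, and $\nabla\Psi:\mathcal H^s\to\mathcal H^{-s}$ is globally Lipschitz.
3. **Initial datum.** $x_0\in\mathcal H^s$, and $S_0^N\to S_0\in[0,\infty)$.

The first two items follow from [KOS19, Assumptions 3.1], where $\lambda_j\asymp j^{-\kappa}$ with $s<\kappa-\frac12$ and the second derivative of $\Psi$ is bounded. The chain (2.2) is defined whether or not $\pi^N$ can be normalised, so no lower bound on $\Psi$ is needed.

Since $j^{2s}\lambda_j^2\le\tau$ for every $j$, we have $\|\mathcal C^{1/2}v\|_s^2\le\tau\|v\|^2$ and $\|\mathcal Cv\|_s\le\tau\|v\|_{-s}$. Hence the maps

$$
F(z)=-z-\mathcal C\nabla\Psi(z),\qquad F^N(z)=\mathcal P^NF(\mathcal P^Nz)
$$

are Lipschitz on $\mathcal H^s$, uniformly in $N$. Moreover,

$$
\|F^N(z)\|_s\lesssim1+\|z\|_s,\qquad\text{and}\qquad F^N(z_N)\to F(z)\ \text{ whenever }z_N\to z\text{ in }\mathcal H^s . \tag{3.4}
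$$

Finally, $\|\mathcal C^{1/2}\xi_k\|_s^2=\sum_{j\le N}j^{2s}\lambda_j^2\langle\xi_k,\phi_j\rangle^2$, which gives

$$
\mathbb E\|\mathcal C^{1/2}\xi_k\|_s^2\le\tau,\qquad\mathbb E\|\mathcal C^{1/2}\xi_k\|_s^4\le3\tau^2 . \tag{3.5}
$$

## 4. Existence and Uniqueness for the Limiting Equations

Everything we need about the coefficients follows from writing them as Gaussian expectations.

**Lemma 4.1.** *For $a\ge0$, let $Z(a)\sim\mathcal N(-\ell^2,2\ell^2a)$. Then*

$$
D_\ell(a)=2\ell^2\,\mathbb Eg(Z(a)),\qquad\Gamma_\ell(a)=2\ell^2\,\mathbb E\alpha(Z(a)),\qquad A_\ell(a)=\mathbb Eh(Z(a)). \tag{4.1}
$$

*The functions $D_\ell$ and $\Gamma_\ell$ are continuous on $[0,\infty)$, with values in $[0,2\ell^2]$. The function $A_\ell$ is at most $1$ and is $4\ell^2$-Lipschitz.*

*Proof.* At $a=0$ the identities are immediate. For $a>0$, the first follows by completing the square, and the second from $\alpha=g+\mathbf 1_{[0,\infty)}$. By (3.1),

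$$
\mathbb E[(Z(a)+\ell^2)\,\alpha(Z(a))]=2\ell^2a\,\mathbb Eg(Z(a)),
$$

which gives the third. Continuity of $D_\ell$ and $\Gamma_\ell$ follows by bounded convergence, since $\mathbb P(Z(a)=0)=0$ for every $a\ge0$.

We have $h\le2/e$, so $A_\ell\le1$. Also $h'(q)=-2(1+q)e^q$ for $q\le0$, and $h'(q)=-2$ for $q\ge0$. Thus $|h'|\le2$ and $h'$ is $4$-Lipschitz, so that

$$
|h(z+w)-h(z)-h'(z)w|\le2w^2 .
$$

For $a'>a$, take $z=Z(a)$ and an independent $w\sim\mathcal N(0,2\ell^2(a'-a))$. Taking expectations gives $|A_\ell(a')-A_\ell(a)|\le4\ell^2(a'-a)$. ∎

Let $B$ be an $\mathcal H^s$-valued Brownian motion with the same law as $W$. Its paths are continuous in $\mathcal H^s$ because $\tau<\infty$.

**Lemma 4.2.** *Equation (1.1) has a unique solution, and $S(t)>0$ for all $t>0$. Equation (1.2) has a unique solution in $C([0,T];\mathcal H^s)$. It has the same law as the solution of*

$$
x(t)=x_0+\int_0^tD_\ell(S(v))F(x(v))\,dv+B(\theta(t)),\qquad\theta(t):=\int_0^t\Gamma_\ell(S(v))\,dv . \tag{4.2}
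$$

*Proof.* Extend $A_\ell$ to the negative half-line by the constant $A_\ell(0)>0$. The extension is Lipschitz, so (1.1) has a unique global solution. The extension is also positive on $(-\infty,c]$ for some $c>0$. Hence $S$ increases strictly whenever it is below $c$, and $S(t)>0$ for $t>0$.

Now replace $B\circ\theta$ in (4.2) by an arbitrary path $\eta\in C([0,T];\mathcal H^s)$. Since $F$ is Lipschitz and $D_\ell$ is bounded, Picard iteration gives a unique solution, and this solution depends continuously on $\eta$. The choice $\eta=\int_0^\cdot\sqrt{\Gamma_\ell(S)}\,dW$ gives (1.2). This process and $B\circ\theta$ are continuous centred Gaussian processes with the same covariance, so the two solutions have the same law. ∎

## 5. Statement of Main Theorems and One-Step Estimates

### 5.1. Statement of Main Results

**Theorem 5.1.** *Under Assumptions 3.1,*

$$
\mathbb E\sup_{t\le T}|S^{(N)}(t)-S(t)|\lesssim|S_0^N-S_0|+N^{-1/2}.
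$$

*In particular, $S^{(N)}\to S$ in probability, and hence weakly, in $C([0,T];\mathbb R)$.*

**Theorem 5.2.** *Under Assumptions 3.1, $x^{(N)}$ converges weakly in $C([0,T];\mathcal H^s)$ to the solution of (1.2).*

### 5.2. The Drift Coefficient

**Lemma 5.3.** *The drift $b_k:=N\,\mathbb E_k(x_{k+1}-x_k)$ satisfies*

$$
b_k=2\ell^2\,\mathbb E_k\big[g(Q_k)F^N(y_k)\big]. \tag{5.1}
$$

*Consequently,*

$$
\max_{k\le n}\mathbb E\|x_k\|_s^2\lesssim1 . \tag{5.2}
$$

*Proof.* Fix $x_k$ and regard $Q_k$ as a $C^1$ function of $\xi_k\in X^N$. Differentiating (2.1) gives

$$
\mathcal C^{1/2}\nabla Q_k=-\delta y_k^N-\delta\,\mathcal P^N\mathcal C\nabla\Psi(y_k^N)=\delta F^N(y_k).
$$

The function $\alpha(Q_k)$ is locally Lipschitz, hence differentiable almost everywhere. On $\{Q_k<0\}$ its gradient is $e^{Q_k}\nabla Q_k$. On $\{Q_k\ge0\}$ it takes its maximal value, so its gradient vanishes wherever it exists. The gradient therefore equals $g(Q_k)\nabla Q_k$ almost everywhere, and grows at most linearly. Averaging over $U_k$ and applying (3.1), we get

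$$
\mathbb E_k(x_{k+1}-x_k)=\delta\,\mathcal C^{1/2}\,\mathbb E_k[\xi_k\,\alpha(Q_k)]=\delta^2\,\mathbb E_k[g(Q_k)F^N(y_k)].
$$

This is (5.1).

Since $0\le g\le1$, the bounds (3.4) and (3.5) give $\|b_k\|_s\lesssim1+\|x_k\|_s$. Hence

$$
\mathbb E_k\|x_{k+1}\|_s^2-\|x_k\|_s^2\le\frac2N\|x_k\|_s\|b_k\|_s+\delta^2\tau\lesssim\frac1N\big(1+\|x_k\|_s^2\big).
$$

Taking expectations and using (3.3) proves (5.2). ∎

### 5.3. The Acceptance Probability

Let $e_k=u_k/\|u_k\|$ be the radial direction, with $e_k=\phi_1$ if $u_k=0$. Define

$$
G_k=\langle\xi_k,e_k\rangle,\qquad Z_k(a)=-\ell^2-\ell\sqrt{2a}\,G_k\quad(a\ge0). \tag{5.3}
$$

The variable $G_k$ is standard normal and independent of $\mathcal F_k$. So, given $\mathcal F_k$, $Z_k(a)$ has the law of $Z(a)$ in Lemma 4.1.

**Lemma 5.4.** *We have $\mathbb E|R_k-Z_k(S_k^N)|^2=2\ell^4/N$ and $\mathbb E|Q_k-R_k|\lesssim N^{-1/2}$.*

*Proof.* Expand the square in (2.1) and use $\delta\|u_k\|=\ell\sqrt{2S_k^N}$. This gives

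$$
R_k-Z_k(S_k^N)=\ell^2\big(1-\|\xi_k\|^2/N\big),
$$

and the first claim follows. Since $\nabla\Psi$ grows at most linearly,

$$
|Q_k-R_k|\lesssim\big(1+\|x_k\|_s+\|y_k-x_k\|_s\big)\|y_k-x_k\|_s .
$$

The second claim follows from (3.5), (5.2) and the Cauchy–Schwarz inequality. ∎

## 6. Coupling Argument

We now build the chain from the Brownian motion $B$ of (4.2). The idea is to choose approximate acceptance decisions first, and to spend a new increment of $B$ at each acceptance.

Take the following objects, all mutually independent and independent of $B$: standard normal variables $G_k$, uniform variables $U_k$, and standard Gaussian vectors $\rho_k'$ in $X^N$. With $Z_k(a)$ given by the formula in (5.3), set

$$
\tilde Q_k=Z_k(S(t_k)),\qquad\tilde\gamma_k=\mathbf 1_{\{U_k\le\alpha(\tilde Q_k)\}},\qquad\theta_k=\delta^2\sum_{i<k}\tilde\gamma_i .
$$

Because $S$ is deterministic, these variables make no reference to the chain. Next, define

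$$
\rho_k=\begin{cases}\delta^{-1}\mathcal C^{-1/2}\mathcal P^N\big(B(\theta_{k+1})-B(\theta_k)\big)&\text{if }\tilde\gamma_k=1,\\[2pt]\rho_k'&\text{if }\tilde\gamma_k=0.\end{cases}
$$

Finally, define $x_k$ recursively by (2.2), with the proposal noise

$$
\xi_k=\rho_k+\big(G_k-\langle\rho_k,e_k\rangle\big)e_k . \tag{6.1}
$$

Then $\langle\xi_k,e_k\rangle=G_k$, in agreement with (5.3). Let $\mathcal F_k=\sigma(G_i,U_i,\rho_i:i<k)$.

**Lemma 6.1.** *The $\rho_k$ are standard Gaussian in $X^N$, and the variables $G_k,U_k,\rho_k$, $k\ge0$, are mutually independent. The process $\{x_k\}$ is the RWM chain of Section 2, relative to the filtration $(\mathcal F_k)$.*

*Proof.* Condition on the entire sequences $(G_i)$ and $(U_i)$. The intervals $(\theta_k,\theta_{k+1})$ with $\tilde\gamma_k=1$ are then deterministic, disjoint and of length $\delta^2$. So the $\rho_k$ are conditionally independent standard Gaussian vectors. Their conditional law does not depend on the conditioning, which proves the first assertion.

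By induction, $x_k$ and $e_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the vector $\xi_k$ is the projection of $\rho_k$ onto $e_k^\perp$ plus an independent standard normal multiple of $e_k$. It is therefore standard Gaussian and independent of $U_k$, as Section 2 requires. ∎

By construction, $\delta\sum_{i<k}\tilde\gamma_i\,\mathcal C^{1/2}\rho_i=\mathcal P^NB(\theta_k)$. Put

$$
d_k=\delta\,\mathcal C^{1/2}(\gamma_k\xi_k-\tilde\gamma_k\rho_k),\qquad M_k=\sum_{i<k}(d_i-\mathbb E_id_i).
$$

Lemma 6.1 gives $\mathbb E_k[\tilde\gamma_k\rho_k]=0$, so $\mathbb E_kd_k=b_k/N$. Summing (2.2), we obtain the exact decomposition

$$
x_k=x_0+\frac1N\sum_{i<k}b_i+\mathcal P^NB(\theta_k)+M_k . \tag{6.2}
$$

In Section 8 we compare (6.2) with (4.2) path by path, so $B$ does not have to be adapted to $(\mathcal F_k)$.

## 7. Proof of Theorem 5.1

Write

$$
S_k^N=S_0^N+\frac1N\sum_{i<k}A_i^N+m_k,\qquad A_i^N:=N\,\mathbb E_i(S_{i+1}^N-S_i^N),
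$$

so that $m_k$ is a martingale. The theorem follows from two lemmas, proved below.

**Lemma 7.1.** $\mathbb E|A_k^N-A_\ell(S_k^N)|\lesssim N^{-1/2}$.

**Lemma 7.2.** $\mathbb E\max_{k\le n}m_k^2\lesssim N^{-1}$.

*Proof of Theorem 5.1.* The functions $S$ and $A_\ell\circ S$ are Lipschitz on $[0,T]$. Thus

$$
S(t_k)=S_0+\frac1N\sum_{i<k}A_\ell(S(t_i))+O(N^{-1}).
$$

Subtract this from the decomposition of $S_k^N$. Since $A_\ell$ is Lipschitz, (3.3) gives

$$
\max_{k\le n}|S_k^N-S(t_k)|\lesssim|S_0^N-S_0|+\frac1N\sum_{i<n}|A_i^N-A_\ell(S_i^N)|+\max_{k\le n}|m_k|+\frac1N .
$$

Take expectations and apply Lemmas 7.1 and 7.2. Linear interpolation adds an error of order $N^{-1}$. ∎

### 7.1. Analysis of the Drift

*Proof of Lemma 7.1.* By (2.3) and (4.1),

$$
A_k^N-A_\ell(S_k^N)=\mathbb E_k\big[-2R_k\,\alpha(Q_k)-h(Z_k(S_k^N))\big].
$$

We have $|-2R_k\alpha(Q_k)-h(Q_k)|\le2|Q_k-R_k|$, and $h$ is $2$-Lipschitz. The claim follows from Lemma 5.4. ∎

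### 7.2. Analysis of the Noise

*Proof of Lemma 7.2.* Lemma 7.1 and the bound $A_\ell\le1$ give

$$
\mathbb ES_k^N=S_0^N+\frac1N\sum_{i<k}\mathbb EA_i^N\lesssim1 .
$$

Hence $\mathbb EZ_k(S_k^N)^2=\ell^4+2\ell^2\,\mathbb ES_k^N\lesssim1$, and so $\mathbb ER_k^2\lesssim1$ by Lemma 5.4. By (2.3), $\mathbb E(S_{k+1}^N-S_k^N)^2\lesssim N^{-2}$. Now apply (3.2). ∎

## 8. Proof of Theorem 5.2

We use the construction of Section 6, and $x(t)$ denotes the solution of (4.2). The theorem follows from the next three lemmas, in which all limits are as $N\to\infty$.

**Lemma 8.1.** $\displaystyle p_N:=\max_{k<n}\Big\{\mathbb P(\gamma_k\ne\tilde\gamma_k)+\mathbb E|g(Q_k)-g(\tilde Q_k)|\Big\}\to0$.

**Lemma 8.2.** $\displaystyle\max_{k<n}\mathbb E\|b_k-D_\ell(S(t_k))F^N(x_k)\|_s\to0$.

**Lemma 8.3.** *Both $\max_{k\le n}\|M_k\|_s$ and $\max_{k\le n}\|\mathcal P^NB(\theta_k)-B(\theta(t_k))\|_s$ tend to zero in probability.*

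*Proof of Theorem 5.2.* Subtract (4.2) at time $t_k$ from (6.2), and write $\bar v=\lfloor Nv\rfloor/N$. The maps $D_\ell(S(t_i))F^N$ have a common Lipschitz constant $L$. Therefore

$$
\|x_k-x(t_k)\|_s\le\frac LN\sum_{i<k}\|x_i-x(t_i)\|_s+r_N,
$$

where

$$
\begin{aligned}
r_N={}&\frac1N\sum_{i<n}\|b_i-D_\ell(S(t_i))F^N(x_i)\|_s\\
&+\max_{k\le n}\|M_k\|_s+\max_{k\le n}\|\mathcal P^NB(\theta_k)-B(\theta(t_k))\|_s\\
&+\int_0^T\big\|D_\ell(S(\bar v))F^N(x(\bar v))-D_\ell(S(v))F(x(v))\big\|_s\,dv .
\end{aligned}
$$

The first three terms tend to zero in probability by Lemmas 8.2 and 8.3. The integral tends to zero almost surely by (3.4), the continuity of $x$ and of $D_\ell\circ S$, and bounded convergence. By (3.3),

$$
\sup_{t\le T}\|x^{(N)}(t)-x(t)\|_s\le e^{LT}r_N+\sup_{\substack{t,v\le T\\|t-v|\le1/N}}\|x(t)-x(v)\|_s ,
$$

and the right-hand side tends to zero in probability. By Lemma 4.2, $x$ has the law of the solution of (1.2). ∎

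### 8.1. Analysis of the Drift

*Proof of Lemma 8.1.* Put $q_N=\max_{k<n}\mathbb E|Q_k-\tilde Q_k|$. By Lemma 5.4, the inequality $|\sqrt a-\sqrt{a'}|^2\le|a-a'|$, and Theorem 5.1,

$$
q_N\lesssim N^{-1/2}+\max_{k<n}\big(\mathbb E|S_k^N-S(t_k)|\big)^{1/2}\to0 .
$$

The variable $U_k$ is independent of $(Q_k,\tilde Q_k)$, and $\alpha$ is $1$-Lipschitz. Hence

$$
\mathbb P(\gamma_k\ne\tilde\gamma_k)=\mathbb E|\alpha(Q_k)-\alpha(\tilde Q_k)|\le q_N .
$$

Let $0<\varepsilon\le\ell^2/2$. The variables $Q_k$ and $\tilde Q_k$ have the same sign unless $|Q_k-\tilde Q_k|>\varepsilon$ or $|\tilde Q_k|\le\varepsilon$. Since $g=\alpha-\mathbf 1_{[0,\infty)}$, it follows that

$$
\mathbb E|g(Q_k)-g(\tilde Q_k)|\le q_N+q_N/\varepsilon+\mathbb P(|\tilde Q_k|\le\varepsilon).
$$

A normal density at distance $r$ from its mean is at most $1/r$, whatever the variance. As $\tilde Q_k$ is normal with mean $-\ell^2$, the last probability is at most $4\varepsilon/\ell^2$. It is zero if the variance vanishes. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

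*Proof of Lemma 8.2.* By (4.1), $D_\ell(S(t_k))=2\ell^2\,\mathbb E_kg(\tilde Q_k)$. So (5.1) gives

$$
\frac{b_k-D_\ell(S(t_k))F^N(x_k)}{2\ell^2}=\mathbb E_k\big[g(Q_k)\big(F^N(y_k)-F^N(x_k)\big)\big]+\mathbb E_k\big[g(Q_k)-g(\tilde Q_k)\big]F^N(x_k).
$$

The first term has expected norm $\lesssim\mathbb E\|y_k-x_k\|_s\lesssim N^{-1/2}$. The second has expected norm $\lesssim p_N^{1/2}$, by the Cauchy–Schwarz inequality, the bound $|g(Q_k)-g(\tilde Q_k)|\le1$, (3.4) and (5.2). ∎

### 8.2. Analysis of the Noise

*Proof of Lemma 8.3.* We begin with $M_k$. By (6.1),

$$
d_k=\delta(\gamma_k-\tilde\gamma_k)\,\mathcal C^{1/2}\xi_k+\delta\,\tilde\gamma_k\big(G_k-\langle\rho_k,e_k\rangle\big)\,\mathcal C^{1/2}e_k .
$$

For the first term, use the Cauchy–Schwarz inequality and (3.5). For the second, use $\mathbb E_k(G_k-\langle\rho_k,e_k\rangle)^2=2$. Then (3.2) gives

$$
\mathbb E\max_{k\le n}\|M_k\|_s^2\lesssim p_N^{1/2}+\int_0^T\mathbb E\|\mathcal C^{1/2}e_{\lfloor Nt\rfloor}\|_s^2\,dt . \tag{8.1}
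$$

Fix $t\in(0,T)$ and let $k=\lfloor Nt\rfloor$. We always have $\|\mathcal C^{1/2}e_k\|_s^2\le\tau$, and on $\{S_k^N>0\}$,

$$
\|\mathcal C^{1/2}e_k\|_s^2=\frac{\|x_k^N\|_s^2}{N\,S_k^N}.
$$

The numerator has bounded expectation by (5.2). Also $S_k^N\to S(t)>0$ in probability, by Theorem 5.1 and Lemma 4.2. So $\|\mathcal C^{1/2}e_k\|_s^2\to0$ in probability. By bounded convergence and Lemma 8.1, the right-hand side of (8.1) tends to zero.

We turn to the clock. By (4.1), $\mathbb E_k[\delta^2\tilde\gamma_k]=\Gamma_\ell(S(t_k))/N$. Thus (3.2) gives

$$
\mathbb E\max_{k\le n}\Big|\theta_k-\frac1N\sum_{i<k}\Gamma_\ell(S(t_i))\Big|^2\le4n\delta^4\to0 .
$$

These Riemann sums approximate $\theta(t_k)$ uniformly in $k$, because $\Gamma_\ell\circ S$ is continuous. Hence $\max_{k\le n}|\theta_k-\theta(t_k)|\to0$ in probability.

All the times $\theta_k$ and $\theta(t_k)$ lie in $[0,2\ell^2T]$. On this interval, almost surely, $B$ is uniformly continuous in $\mathcal H^s$, and $\|\mathcal P^NB-B\|_s\to0$ uniformly by Dini's theorem. This proves the second assertion. ∎
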